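# Efficiency of Regression Adjusted Rank-based Estimators in Randomized Experiments with Many Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenbaum's regression adjusted estimator of a constant treatment effect inverts a Wilcoxon test applied to least squares residuals. Ghosh, Deb, Karmakar and Sen derived its limiting randomization distribution for a fixed number of covariates, and brought the Hodges–Lehmann efficiency bound 0.864 into randomization inference. We let the number of covariates be a fraction $\kappa\in[0,1)$ of the sample size, with no outcome model and without assuming that the test statistic is monotone. The estimator is still asymptotically normal, but its variance now depends on the leverages. Its worst-case efficiency relative to least squares is exactly $0.864(1-\kappa)^3$. We then propose weighted ranks of studentized residuals, which remove this loss. For every $\kappa$ they guarantee efficiency 0.864 with Wilcoxon scores and efficiency 1 with normal scores. After a vanishing perturbation of the residuals, the last guarantee holds with no smoothness condition on the potential outcomes. Finally, we show that the fixed-dimensional limit theorem holds under its original smoothness condition for $O(N^{3/4})$ arbitrary covariates, and that this order cannot be increased.

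**Keywords:** Chernoff–Savage bound, covariate adjustment, Hodges–Lehmann bound, leverage, many covariates, randomization inference, studentized residuals.

## 1 Introduction

In a completely randomized experiment, inference can rest on the assignment mechanism alone, with outcomes and covariates held fixed (Fisher, 1935). Covariates usually enter through a least squares fit (Lin, 2013). Rosenbaum (2002) suggested ranking the residuals of such a fit and inverting the resulting Wilcoxon test, in the manner of Hodges and Lehmann (1963).

The randomization theory of this estimator, denoted by $\hat\tau^{R}_{\rm adj}$, is due to Ghosh et al. (2022). Let a limiting fraction $\lambda$ of $N$ units be treated, let $\tau$ be the effect, and let $r_i$ be the residuals from regressing the control potential outcomes on the covariates. Their smoothness condition is that, for some $\mathcal J_b\in(0,\infty)$,
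$$N^{-3/2}\,\#\{(i,j):0\le r_j-r_i<hN^{-1/2}\}\to h\mathcal J_b\quad\text{for every }h>0. \tag{1.1}$$
Their Theorem 3.3 then gives
$$\sqrt N(\hat\tau^{R}_{\rm adj}-\tau)\xrightarrow{d}\mathcal N\big(0,\ (12\lambda(1-\lambda)\mathcal J_b^2)^{-1}\big). \tag{1.2}$$
That paper keeps the number of covariates fixed and postulates that the test statistic is monotone in the hypothesized effect. It also shows that the unadjusted estimator obeys the 0.864 efficiency bound of Hodges and Lehmann (1956). A revision (Ghosh et al., 2026) extends this bound to the comparison of $\hat\tau^R_{\rm adj}$ with Lin's estimator.

For estimators based on means, randomization theory now allows a diverging number of covariates (Lei and Ding, 2021), and even a number proportional to $N$ (Lu et al., 2023). Recent work on adjusting Wilcoxon and other pairwise statistics (Chen and Li, 2026; Lou et al., 2026) targets pairwise comparison estimands. Results on residual empirical processes in growing dimension (Mammen, 1996; Chen and Lockhart, 2001) assume a linear model with random errors. We know of no randomization theory for ranks of residuals with proportionally many covariates.

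This paper develops such a theory. Both (1.2) and the 0.864 bound turn out to fail in this regime, and we construct a rank-based estimator whose guarantee is better than the fixed-dimensional one.

### 1.1 Summary of our contributions

Theorem 2.3 is a central limit theorem for any design whose leverages are bounded away from one, under a weighted form of (1.1). Monotonicity is replaced by a global inequality, Theorem 2.1, which needs no smoothness. Corollary 2.1 gives confidence intervals that require no density estimate. Theorem 2.4 shows that (1.1) alone implies (1.2) for $O(N^{3/4})$ covariates with arbitrary leverages, and for no larger order.

Section 3 compares the estimators with least squares adjustment for the same covariates. Table 1 lists the guarantees.

**Table 1:** Lower bounds on the efficiency relative to least squares, with about $\kappa N$ covariates.

| Estimator | Bound | Smoothness condition | Theorem |
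|---|---|---|---|
| Rosenbaum's | $0.864(1-\kappa)^3$, sharp | Assumption 2 | 3.1 |
| Studentized, Wilcoxon scores | $0.864$ | Assumption 2 | 3.2(a) |
| Studentized, normal scores | $1$ | Assumption 2 | 3.2(b) |
| The same, with perturbed residuals | $1$ | none | 3.3 |

The constants 0.864 and 1 come from the classical inequalities of Hodges and Lehmann (1956) and Chernoff and Savage (1958) for independent samples. Our contribution is to find weights under which they hold in every dimension, and to prove this under randomization. Appendices A–C contain the proofs.

## 2 Inference with many covariates

A simple random sample of $m$ of the $N$ units is treated, where $\lambda_N:=m/N\to\lambda\in(0,1)$. We observe $Y=b+\tau Z$. Here $Z$ is the vector of treatment indicators and $b$ is the fixed vector of control potential outcomes. Put $\xi:=Z-\lambda_N\mathbf 1$ and $\nu_N:=\lambda_N(1-\lambda_N)$.

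The fixed covariate matrix has rank $p$ and contains an intercept. Let $H$ be the projection onto its column space, and define
$$M:=I-H,\qquad d_i:=1-H_{ii},\qquad \kappa_N:=p/N,\qquad r:=Mb,\qquad \sigma_N^2:=\|r\|^2/N.$$
All of these may vary with $N$. The norm $\|\cdot\|$ is Euclidean for vectors and that of $L^2(\mathbb R)$ for functions.

**Assumption 1.** There is $d_*>0$ such that $d_i\ge d_*$ for all $i$ and $N$.

### 2.1 Estimators based on weighted ranks of residuals

We use either the *raw* weights $\omega_i=1$ or the *studentized* weights $\omega_i=\sqrt{d_i}$, and write $\Omega:=\sum_i\omega_i^2$. For a hypothesized effect $t$, set
$$y_i(t):=\frac{[M(Y-tZ)]_i}{\omega_i}=y_i-(t-\tau)v_i,\qquad y_i:=\frac{r_i}{\omega_i},\quad v_i:=\frac{(M\xi)_i}{\omega_i}.$$
Let $\prec_t$ order the units by $y_i(t)$. We break ties by index, one of the conventions in Ghosh et al. (2022, Remark 2.1). The weighted ranks and the test statistic are
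$$R_i(t):=\frac1\Omega\Big(\sum_{j\prec_t i}\omega_j^2+\frac{\omega_i^2}{2}\Big),\qquad S(t):=\sum_{i=1}^N\omega_i\,\xi_i\,\varphi(R_i(t)).$$
The score $\varphi$ is either the normal score $\Phi^{-1}$ or a *smooth* score, meaning that $\varphi\in C^1[0,1]$, $\varphi'>0$ and $\int_0^1\varphi=0$. The Wilcoxon score $\varphi(u)=u-1/2$ is smooth. Define
$$\hat\tau:=\tfrac12\big(\sup\{t:S(t)>0\}+\inf\{t:S(t)<0\}\big),$$
with $\hat\tau:=0$ if either term is infinite.

With raw weights and Wilcoxon scores, $NS(t)$ is the rank sum of the treated residuals minus $m(N+1)/2$. Hence $\hat\tau=\hat\tau^R_{\rm adj}$ in that case.

### 2.2 Asymptotic distribution of the estimators

A treated unit can have a smaller $v_i$ than a control unit, so $S$ need not be monotone. Our first result controls it on the whole line. Let
$$Q(s):=\#\{(i,j):|y_i-y_j|\le s\}.$$

**Theorem 2.1** (Global behavior of $S$). *Under Assumption 1 there is $c>0$ such that, with probability tending to one, simultaneously for all $t\ne\tau$,*
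$$\operatorname{sgn}(t-\tau)\,\{S(\tau)-S(t)\}\ \ge\ c\,Q(|t-\tau|)/N-N^{1/3}(\log N)^7 .$$

A normal limit requires some smoothness. For weights $a=(a_i)$ and a bounded interval $J$ of length $|J|>0$, define the weighted histograms
$$f^a_J(y):=\frac1{|J|\sqrt N}\sum_{i=1}^Na_i\,1\{\sqrt N(y_i-y)\in J\},\qquad f^a:=f^a_{[-1/2,1/2]}.$$
Let $\zeta_1,\dots,\zeta_N$ be centered Bernoulli$(\lambda_N)$ variables, independent of each other and of $Z$. Put $\eta_i:=\omega_i^{-1}\sum_{k\ne i}M_{ik}\zeta_k$.

We call $a$ a *design weight* if $a_i=\mathbb E\chi(d_i,\eta_i)$ for a bounded continuous function $\chi$ that does not depend on $N$. Design weights do not involve the outcomes. Examples are $a_i=1$ and $a_i=d_i$, which give $f^1$ and $f^d$.

**Assumption 2.** We have $0<\liminf\|f^1\|\le\limsup\|f^1\|<\infty$, and $\|f^a_J-f^a\|\to0$ for every design weight $a$ and every $J$.

Thus the histograms should be insensitive to the choice of bin at scale $N^{-1/2}$. No moments are required. The next result verifies the assumption in two settings.

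**Proposition 2.1** (On Assumption 2). *Let Assumption 1 hold.*

*(a) Use raw weights. Suppose that (1.1) holds, $\max_i|H_{ii}-\kappa|\to0$ and $\max_{i\ne j}|H_{ij}|\to0$. Then Assumption 2 holds and $\int f^1f^d\to(1-\kappa)\mathcal J_b$.*

*(b) Let $b=\mu+\varepsilon$, where $\mu$ is any fixed vector with $\|M\mu\|^2=O(N)$ and the $\varepsilon_i$ are i.i.d. from a square-integrable density with finite variance. Then, for every design and both choices of weights, Assumption 2 holds in probability. That is, $\|f^1\|+\|f^1\|^{-1}=O_P(1)$ and $\|f_J^a-f^a\|=o_P(1)$.*

Let $g:=(N/\Omega)f^{\omega^2}$. This is a probability density, and we write $G$ for its distribution function. For continuous $\psi$ on $[0,1]$, put
$$\Lambda_N(\psi):=\int\psi(G(y))\,g(y)f^d(y)\,dy.$$
The following is a finite population analogue of the asymptotic linearity of rank statistics (Jurečková, 1969).

**Theorem 2.2** (Local asymptotic linearity of $S$). *Under Assumptions 1 and 2, for every smooth score and every $K>0$,*
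$$\sup_{|h|\le K}\Big|S(\tau+hN^{-1/2})-S(\tau)+\nu_Nh\sqrt N\,\Lambda_N(\varphi')\Big|=o_P(\sqrt N).$$

Let $A_N^2(t)$ be the empirical variance, with divisor $N$, of the numbers $\omega_i\varphi(R_i(t))$. Write $A_N:=A_N(\tau)$.

**Theorem 2.3** (CLT for the estimator $\hat\tau$). *Under Assumptions 1 and 2, for every smooth score,*
$$\sqrt{N/V_N}\,(\hat\tau-\tau)\xrightarrow{d}\mathcal N(0,1),\qquad V_N:=\frac{A_N^2}{\nu_N\Lambda_N(\varphi')^2},$$
*and $V_N$ is bounded away from zero and infinity. For $\hat\tau^R_{\rm adj}$ we have $V_N\sim\{12\nu_N(\int f^1f^d)^2\}^{-1}$.*

**Remark 2.1** (Failure of the fixed-dimensional formula). In the setting of Proposition 2.1(a), the variance in (1.2) must be multiplied by $(1-\kappa)^{-2}$. A nominal 95% Wald interval based on (1.2) therefore has limiting coverage of about 67% when $\kappa=1/2$, even if $\mathcal J_b$ is known.

Inverting the test accounts for the dimension automatically.

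**Corollary 2.1** (Confidence interval for $\tau$). *In the setting of Theorem 2.3, the set $\{t:|S(t)|\le z_{\alpha/2}\sqrt{N\nu_N}\,A_N(t)\}$ covers $\tau$ with probability tending to $1-\alpha$. Its infimum and supremum equal $\hat\tau\mp z_{\alpha/2}\sqrt{V_N/N}+o_P(N^{-1/2})$.*

### 2.3 Range of validity of the fixed-dimensional formula

The next theorem imposes neither Assumption 1 nor monotonicity.

**Theorem 2.4** (The $N^{3/4}$ threshold).

*(a) If (1.1) holds and $p=O(N^{3/4})$, then (1.2) holds.*

*(b) If $p_N/N^{3/4}\to\infty$, there are populations with $p\le p_N$ that satisfy (1.1) and for which the limiting variance of $\sqrt N(\hat\tau^R_{\rm adj}-\tau)$ is $16/9$ times the variance in (1.2).*

## 3 Efficiency of the rank-based estimators

Our benchmark is $\hat\tau_{\rm ols}$, the coefficient of $Z$ in the least squares regression of $Y$ on $Z$ and the covariates. Under Assumption 1 and the condition $\max_ir_i^2/\|r\|^2\to0$, a standard calculation (Appendix B.7) gives
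$$\sqrt{N/V_N^{\rm ols}}\,(\hat\tau_{\rm ols}-\tau)\xrightarrow{d}\mathcal N(0,1),\qquad V_N^{\rm ols}:=\frac{\sigma_N^2}{\nu_N(1-\kappa_N)^2}. \tag{3.1}$$
For $p=1$, $\hat\tau_{\rm ols}$ is the difference in means. For fixed $p$ and a constant effect, it has the same asymptotic variance as Lin's estimator under the usual regularity conditions. For a smooth score, we define the relative efficiency as $V_N^{\rm ols}/V_N$.

### 3.1 Efficiency of Rosenbaum's estimator

**Theorem 3.1** (Sharp efficiency lower bound). *Let Assumptions 1 and 2 hold with raw weights, and let $\kappa_N\to\kappa$. Then $\hat\tau^R_{\rm adj}$ satisfies*
$$\liminf_{N\to\infty}\frac{V_N^{\rm ols}}{V_N}\ \ge\ \frac{108}{125}(1-\kappa)^3 .$$
*For each $\kappa\in[0,1)$, the right side is the infimum of the left side over all such sequences of designs and populations.*

The bound is about 0.63 at $\kappa=0.1$ and equals 0.108 at $\kappa=1/2$. It is approached when a fraction $\kappa$ of the units have leverage near one. These units occupy many ranks, although their residuals hardly respond to $t$.

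### 3.2 Efficiency gain by studentization

The studentized weights give each unit a share of the ranks proportional to $d_i$. This removes the loss.

**Theorem 3.2** (Dimension-free lower bounds). *Let Assumptions 1 and 2 hold with studentized weights.*

*(a) With Wilcoxon scores, $\liminf V_N^{\rm ols}/V_N\ge108/125$.*

*(b) With normal scores,*
$$\liminf_{N\to\infty}\mathbb P\Big(|\hat\tau-\tau|\le x\sqrt{V_N^{\rm ols}/N}\Big)\ \ge\ 2\Phi(x)-1\quad\text{for every }x>0. \tag{3.2}$$

In view of (3.1), inequality (3.2) says that $\hat\tau$ is asymptotically at least as concentrated about $\tau$ as $\hat\tau_{\rm ols}$. This is the meaning of the bound 1 in Table 1.

Assumption 2 can fail, for example when residuals are heavily tied. Jittering, a familiar device for discrete data (Machado and Santos Silva, 2005), lets us drop it. Draw i.i.d. standard normal variables $U_i$ independently of $Z$, and replace $y_i(t)$ by $y_i(t)+\epsilon_NU_i$, using the same $U_i$ for all $t$.

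**Theorem 3.3** (Efficiency bound without smoothness). *Suppose only that Assumption 1 holds and $\sigma_N>0$. Let $\epsilon_N$ be nonrandom, with $\epsilon_N/\sigma_N\to0$ and $N^{1/3}\epsilon_N/\sigma_N\to\infty$. Then the jittered estimator with studentized weights and normal scores satisfies (3.2), where the probability is over $Z$ and $U$.*

If $\sigma_N$ is bounded away from zero and infinity, one may take $\epsilon_N=N^{-1/4}$.

## 4 Discussion

With many covariates, ranking raw residuals can be much less efficient than least squares. Weighted ranks of studentized residuals recover the classical guarantees in every dimension, and they use only the diagonal of the hat matrix as extra input.

Our results have three limitations. They assume a constant effect. They compare estimators that use the same covariates, so they do not say which covariates to include. For normal scores we prove the comparison (3.2) but not a limit law, which we expect to need conditions on the extreme residuals.

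# Appendices A–C

## A Main technical tools

Besides Hoeffding's inequality, we use three published results.

- **(T1)** (Talagrand, 1995.) If $F$ is a convex, $K$-Lipschitz function of independent $[0,1]$-valued variables, then $\mathbb P(|F-\mathbb EF|>Kx)\le Ce^{-x^2/C}$ for a universal $C$.
- **(T2)** (Hájek, 1960.) If $\max_i(c_i-\bar c)^2/\sum_i(c_i-\bar c)^2\to0$, then $\sum_ic_i\xi_i/\{\nu_N\sum_i(c_i-\bar c)^2\}^{1/2}\xrightarrow{d}\mathcal N(0,1)$.
- **(T3)** (Hodges and Lehmann, 1956.) A density $q$ with variance $\sigma_q^2$ satisfies $12\sigma_q^2(\int q^2)^2\ge108/125$, with equality for $q_*(x)=\frac34(1-x^2)_+$.

**Conventions.** By equivariance we take $\tau=0$. We put $L:=\lceil\log N\rceil$ and take $N$ large. Positive constants $c,C$ do not depend on $N$, $s$ or the unit.

The proofs of Theorems 2.1–2.3 and of the supporting lemmas are valid for any fixed vector $y$ and any fixed tie-breaking order. Replacing $y$ by $-y$, reversing that order, and replacing $\varphi(u)$ by $-\varphi(1-u)$ turns $S(s)$ into $-S(-s)$. This operation preserves $Q$, $\Lambda_N(\varphi')$ and the assumptions, so it suffices to study $s>0$.

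Let $\mathbb P^*$ denote the law under which the $Z_i$ are i.i.d. Bernoulli$(\lambda_N)$. Since $\sum_kM_{ik}^2/\omega_i^2=d_i/\omega_i^2\le1$,
$$\mathbb P^*(|v_i|>x)\le2e^{-2x^2},\qquad \mathbb P(|\eta_i|>x)\le2e^{-2x^2},\qquad \mathbb Ev_i^2\le\tfrac12. \tag{A.1}$$

**Counting pairs.** Let $n(s)$ be the largest number of $y_i$ in a closed interval of length $s$. Let $n_l$ be the number in $[ls,(l+1)s)$. Then
$$n(s)^2\le Q(s),\qquad \sum_ln_l^2\le Q(s)\le3\sum_ln_l^2.$$
Since $\sum_ln_ln_{l+k}\le\sum_ln_l^2$, we also have, for integers $k\ge0$,
$$Q(ks)\le(2k+1)Q(s),\qquad \#\{(i,j):ks\le|y_i-y_j|<(k+1)s\}\le4Q(s). \tag{A.2}$$
Put $x_i:=\sqrt Ny_i$, and define
$$F_J^a(x):=\sum_ia_i1\{x_i-x\in J\},\qquad T_j^a:=\sum_ia_i(1-|x_i-x_j|)_+.$$
Direct integration and (A.2) give
$$N^{3/2}\|f^1\|^2=\sum_jT_j^1\le Q(N^{-1/2})\le10N^{3/2}\|f^1\|^2. \tag{A.3}$$

**A representation of the increments of $S$.** For $u\in[0,1]$, define
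$$\mathcal L_s(u):=\{i:R_i(s)\le u\},\qquad \Gamma_s(u):=\sum_{i\in\mathcal L_s(u)}\omega_i\xi_i-\sum_{i\in\mathcal L_0(u)}\omega_i\xi_i.$$
Then
$$S(0)-S(s)=\int_0^1\Gamma_s(u)\varphi'(u)\,du. \tag{A.4}$$
Call $z$ a *cut* for $(s,u)$ if $\{i:y_i(s)<z\}\subset\mathcal L_s(u)\subset\{i:y_i(s)\le z\}$.

The half-open intervals with centers $R_j(s)$ and lengths $\omega_j^2/\Omega$ partition $[0,1)$. We call them *slots*. If $u$ lies in the slot of unit $j$, then $z_s(u):=y_j(s)$ is a cut for $(s,u)$. Also, every real $z$ is a cut for $(s,G_s(z))$, where $G_s(z):=\Omega^{-1}\sum_i\omega_i^21\{y_i(s)\le z\}$.

With $\gamma_i:=d_i/\omega_i\in[d_*,1]$, define the nonrandom quantities
$$I_i^\pm:=\Big[-\lambda_N\gamma_i\mp\frac2L,\ (1-\lambda_N)\gamma_i\pm\frac2L\Big],\qquad D_s^\pm(z):=\nu_N\sum_i\omega_i\,\mathbb P\Big(\frac{y_i-z}{s}-\eta_i\in I_i^\pm\Big),$$
and $\Delta(s):=L^4\sqrt{n(s)}$. Our main tool bounds $\Gamma_s$ by these nonnegative functions at all scales at once.

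**Proposition A.1.** *Under Assumption 1, on the event $\mathcal E$ of Lemma C.1, whose probability tends to one,*
$$D_s^-(z)-\Delta(s)\le\Gamma_s(u)\le D_s^+(z)+\Delta(s)$$
*for all $s>0$, all $u\in[0,1]$ and all cuts $z$ for $(s,u)$.*

In particular, $\Gamma_s\ge-\Delta(s)$. Moreover $\Gamma_s$ vanishes outside $[d_*/(2N),1-d_*/(2N)]$, and the integral of $\varphi'$ over that interval is at most $CL$. Hence, on $\mathcal E$,
$$S(0)-S(s)\ge\int_0^1(\Gamma_s)_+\,\psi-CL\Delta(s)\qquad\text{whenever }0\le\psi\le\varphi'. \tag{A.5}$$

## B Proofs of the main results

### B.1 Proof of Proposition A.1

Put $\theta_i:=(y_i-z)/s$, $\mathcal W:=\{i:|\theta_i|\le L\}$ and $\mathcal W^-:=\{i:\theta_i<-L\}$. Note that $|\mathcal W|\le2Ln(s)$. By (C.1),
$$\mathcal W^-\subset\mathcal L_s(u)\subset\mathcal W^-\cup\mathcal W.$$
The sets $\mathcal L_s(u)$ and $\mathcal L_0(u)$ both have total $\omega^2$-weight within $1/2$ of $u\Omega$. The sets $\mathcal L_0(u)$, $\mathcal W^-$ and $\mathcal W^-\cup\mathcal W$ are initial segments of $\prec_0$. So $\mathcal L_0(u)$ satisfies the same inclusions up to at most $1/d_*$ units. Applying (C.2) to the block $\mathcal W\cap\mathcal L_0(u)$ gives
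$$\Gamma_s(u)=\sum_{i\in\mathcal W}\omega_i\xi_i1\{i\in\mathcal L_s(u)\}+O\big(1+L\sqrt{|\mathcal W|}\big).$$

Split $\mathcal W$ into the blocks $\mathcal W_k:=\{i\in\mathcal W:k\le L\theta_i<k+1\}$, $|k|\le L^2$. Since $z$ is a cut,
$$1\{v_i>\theta_i\}\le1\{i\in\mathcal L_s(u)\}\le1\{v_i\ge\theta_i\}.$$
With the ramps $\rho_k$ of Lemma C.1, it follows that for $i\in\mathcal W_k$,
$$\xi_i1\{i\in\mathcal L_s(u)\}\ge(1-\lambda_N)Z_i\rho_{k+1}(v_i)-\lambda_N(1-Z_i)\rho_{k-1}(v_i). \tag{B.1}$$
The reverse inequality holds with $k+1$ and $k-1$ interchanged.

Multiply by $\omega_i$ and sum over $i$. By (C.3), replacing each right side by its $\mathbb P^*$-expectation, with $k$ held fixed, changes the sum by at most
$$CL^2\sum_k\sqrt{|\mathcal W_k|}\le CL^3\sqrt{|\mathcal W|}.$$
Under $\mathbb P^*$ and given $Z_i$, the variable $v_i$ is distributed as $\gamma_i\xi_i+\eta_i$. The expectation of the right side of (B.1) is therefore
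$$\nu_N\,\mathbb E\big[\rho_{k+1}(\eta_i+(1-\lambda_N)\gamma_i)-\rho_{k-1}(\eta_i-\lambda_N\gamma_i)\big].$$
Now $\rho_{k+1}(x)\ge1\{x\ge\theta_i+2/L\}$, $\rho_{k-1}(x)\le1\{x>\theta_i-2/L\}$ and $\gamma_i>4/L$. So this expectation is at least $\nu_N\mathbb P(\theta_i-\eta_i\in I_i^-)$. The interchanged expectation is likewise at most $\nu_N\mathbb P(\theta_i-\eta_i\in I_i^+)$.

By (A.1), the units outside $\mathcal W$ contribute at most $2Ne^{-2(L-2)^2}$ to $D_s^\pm(z)$. The total error is at most $CL^{7/2}\sqrt{n(s)}\le\Delta(s)$. ∎

### B.2 Proof of Theorem 2.1

Work on $\mathcal E$ and fix $s>0$. Consider a cell $[ls,(l+1)s)$ with $n_l\ge C_0\Delta(s)$, where $C_0$ is a large constant. Put $K_l:=[(l-3)s,(l+4)s]$.

We have $\mathbb P(|\eta_i|\le1)>1/2$, $I_i^-\subset[-1,1]$ and $|I_i^-|\ge d_*/2$. Hence $\int_{K_l}D_s^-(z)\,dz\ge cn_ls$, and some $z_l\in K_l$ has $D_s^-(z_l)\ge cn_l$. Proposition A.1 gives
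$$\Gamma_s(u_l)\ge cn_l\quad\text{at }u_l:=G_s(z_l).$$

The function $\rho_{-L-1}-\rho_L$ lies between $1_{[-1,1]}$ and $1_{[-2,2]}$. By (A.1) and (C.3), at least $cn_l-CL^2\sqrt{n_l}\ge cn_l/2$ units of the cell have $|v_i|\le2$, and so have $y_i(s)\in K_l$. Therefore $\mathcal U_l:=\{u:z_s(u)\in K_l\}$ is an interval of length at least $cn_l/N$. Its closure contains $u_l$.

Consecutive ranks are at least $d_*/N$ apart, so $|\Gamma_s(u)-\Gamma_s(u')|\le C(N|u-u'|+1)$. It follows that
$$\int_{\mathcal U_l}(\Gamma_s)_+\ge cn_l^2/N.$$
Each $u$ lies in at most eight of the sets $\mathcal U_l$. The cells not considered contribute at most $C_0\Delta(s)N$ to $\sum_ln_l^2$. Thus
$$\int_0^1(\Gamma_s)_+\ge cQ(s)/N-C\Delta(s).$$

Apply (A.5) with $\psi=\inf\varphi'>0$, and use $\Delta(s)\le L^4Q(s)^{1/4}$ and Young's inequality:
$$S(0)-S(s)\ge\frac{cQ(s)}N-CL^5Q(s)^{1/4}\ge\frac{cQ(s)}{2N}-CL^{20/3}N^{1/3}.\qquad∎$$

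### B.3 Proof of Proposition 2.1

(a) By (1.1) and symmetry, the measures $N^{-3/2}\sum_{i,j}\delta_{x_i-x_j}$ converge vaguely to $\mathcal J_b$ times Lebesgue measure. The quantity $\int f^1_Jf^1_{J'}$ is the integral, against these measures, of a fixed continuous probability density with compact support. So it tends to $\mathcal J_b$ for all $J,J'$. This proves Assumption 2 for $a=1$.

Since $\sum_{k\ne i}M_{ik}^2=d_i(1-d_i)$, Lindeberg's theorem shows that $\eta_i$ converges to $\mathcal N(0,\lambda(1-\lambda)\kappa(1-\kappa))$ along every sequence of indices. Every design weight therefore converges to a constant, uniformly in $i$. Both claims now follow from
$$|f_J^a-f_J^{a'}|\le\max_i|a_i-a_i'|\,f_J^1. \tag{B.2}$$

(b) Let $k_J$ be the characteristic function of the uniform law on $-J$, and put
$$e_N(\theta):=|k_J(\theta/\sqrt N)-k_{[-1/2,1/2]}(\theta/\sqrt N)|^2.$$
Then $e_N(\theta)\le C\min(1,\theta^2/N)$ and $\int e_N\le C\sqrt N$. Plancherel's identity gives
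$$\mathbb E\|f_J^a-f^a\|^2\le\frac C{N^2}\sum_{i,j}\int\big|\mathbb Ee^{\mathrm i\theta(y_i-y_j)}\big|\,e_N(\theta)\,d\theta. \tag{B.3}$$

Because $\sum_{i,j}M_{ij}^2\le N$, only $O(N)$ pairs have $i=j$ or $|M_{ij}|>d_*^{3/2}/2$. They contribute $O(N^{-1/2})$.

For any other pair, the coefficients $c_1,c_2$ of $\varepsilon_i,\varepsilon_j$ in $y_i-y_j$ have absolute value at least $d_*/2$. Let $\beta\in L^2$ be the characteristic function of $\varepsilon_1$. Then
$$|\mathbb Ee^{\mathrm i\theta(y_i-y_j)}|\le|\beta(c_1\theta)\beta(c_2\theta)|\le|\beta(c_1\theta)|^2+|\beta(c_2\theta)|^2.$$
The corresponding integral in (B.3) is thus at most $C\int|\beta(\theta)|^2\min(1,\theta^2/N)\,d\theta$, which tends to zero.

The same calculation with $|k_{[-1/2,1/2]}(\theta/\sqrt N)|^2$ in place of $e_N$ gives $\mathbb E\|f^1\|^2=O(1)$. Finally, $f^1$ is a density with variance at most $C\sigma_N^2+1/N=O_P(1)$, so (T3) gives $\|f^1\|^{-1}=O_P(1)$. ∎

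### B.4 Proof of Theorem 2.2

We prove that, for every continuous $\psi$ on $[0,1]$,
$$\int_0^1\Gamma_s\psi=\nu_Nh\sqrt N\Lambda_N(\psi)+o_P(\sqrt N)\quad\text{uniformly in }s=h/\sqrt N,\ 0<h\le K. \tag{B.4}$$
The theorem then follows from (A.4).

By (A.2) and (A.3), $n(s)=O(N^{3/4})$. Hence $\Delta(s)=o(\sqrt N)$ and, on $\mathcal E$,
$$\max_j|R_j(s)-R_j(0)|\le Cn(4Ls)/N\to0. \tag{B.5}$$
On the slot of unit $j$, apply Proposition A.1 with the cut $y_j(s)$. Slots have length at most $C/N$, and $\sum_jT_j^d=O(N^{3/2})$. Lemma C.3 and (B.5) therefore give
$$\int_0^1\Gamma_s\psi=\nu_Nh\sum_j\frac{\omega_j^2}{\Omega}\psi(R_j(0))\,T_j^d+o_P(\sqrt N).$$

On the other hand, by the definition of $g$,
$$\sqrt N\Lambda_N(\psi)=\sum_j\frac{\omega_j^2}\Omega\int_{-1/2}^{1/2}\psi\big(G(y_j+u/\sqrt N)\big)\,\sqrt Nf^d(y_j+u/\sqrt N)\,du.$$
Here $|G(y_j+u/\sqrt N)-R_j(0)|\le Cn(2/\sqrt N)/N\to0$, and $\int_{-1/2}^{1/2}\sqrt Nf^d(y_j+u/\sqrt N)\,du=T_j^d$. This proves (B.4). ∎

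### B.5 Proofs of Theorem 2.3 and Corollary 2.1

We first record facts that hold for all our scores, including normal scores. At least $cN$ of the numbers $\omega_i\varphi(R_i(0))$ exceed $c$, and at least $cN$ lie below $-c$. So $A_N\ge c$. These numbers are $O(L)$, and (T2) gives
$$S(0)/(\sqrt{N\nu_N}A_N)\xrightarrow{d}\mathcal N(0,1). \tag{B.6}$$
For smooth scores $A_N$ is clearly bounded. For Wilcoxon and normal scores $\varphi^2$ is convex, so Jensen's inequality on each slot gives
$$A_N^2\le\frac1N\sum_i\omega_i^2\varphi(R_i(0))^2\le\frac\Omega N\int_0^1\varphi^2. \tag{B.7}$$

By Lemma C.2, $Q(K/\sqrt N)=\{2K\|f^1\|^2+o(1)\}N^{3/2}$. Theorem 2.1 therefore yields a constant $c>0$, free of $K$, such that with probability tending to one
$$\operatorname{sgn}(s)\{S(0)-S(s)\}\ge cK\sqrt N\quad\text{for all }|s|\ge K/\sqrt N. \tag{B.8}$$

Now let $\varphi$ be smooth. Since $d_*f^1\le f^d\le f^1$, the slope $\Lambda_N(\varphi')$ is bounded above and away from zero. Put $W_N:=S(0)/\{\nu_N\sqrt N\Lambda_N(\varphi')\}=O_P(1)$. By Theorem 2.2, uniformly in $|h|\le K$,
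$$S(h/\sqrt N)=\nu_N\sqrt N\Lambda_N(\varphi')\{W_N-h+o_P(1)\}. \tag{B.9}$$
Combine (B.8) and (B.9), and let $K$ grow. Both $\sqrt N\sup\{t:S(t)>0\}$ and $\sqrt N\inf\{t:S(t)<0\}$ equal $W_N+o_P(1)$. The theorem follows from (B.6). For $\hat\tau^R_{\rm adj}$, note that $g=f^1$ and $A_N^2\to1/12$.

In the corollary, coverage follows from (B.6). The function $A_N(t)$ is uniformly bounded, and by (B.5) it equals $A_N+o_P(1)$ uniformly in $|t|\le K/\sqrt N$. So (B.8) and (B.9) locate the two extremes at $N^{-1/2}\{W_N\mp z_{\alpha/2}\sqrt{V_N}+o_P(1)\}$. ∎

### B.6 Proof of Theorem 2.4

(a) Let $S^\circ$ be the raw Wilcoxon statistic for control outcomes $r$ and the design containing only an intercept. Then $S^\circ(0)=S(0)$. By Proposition 2.1(a), Theorems 2.1 and 2.2 and Lemma C.2 apply to $S^\circ$, with limiting slope $\mathcal J_b$.

Put $w:=H\xi$, so that $\mathbb E\|w\|^2\le p$. Up to the constant $m(N-m)/2$, $NS(s)$ counts the pairs with $i$ treated, $j$ control and $j\prec_si$. The order of such a pair is determined by the sign of
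$$r_i-r_j-s(1-w_i+w_j).$$
For $S^\circ(s)$ it is determined by the sign of $r_i-r_j-s$.

Fix $\delta\in(0,1/2]$ and put $\bar w:=\max(|w_i|,|w_j|)$. If $\bar w<\delta/2$, the displayed quantity lies strictly between the two numbers $r_i-r_j-(1\pm\delta)s$. If $\bar w\ge\delta/2$, all three numbers have the same nonzero sign unless $|r_i-r_j-s|\le2\bar ws$. The number of these exceptional pairs is at most
$$\sum_{i:|w_i|\ge\delta/2}(4|w_i|+1)\,n(s)\le C\delta^{-2}\|w\|^2n(s)=:N\,{\rm err}(s).$$
Hence, for all $s>0$,
$$S^\circ((1+\delta)s)-{\rm err}(s)\le S(s)\le S^\circ((1-\delta)s)+{\rm err}(s).$$

For $s\le K/\sqrt N$, Lemma C.2 gives ${\rm err}(s)=O_P(N^{3/4})\,o(N^{3/4})/N=o_P(\sqrt N)$. Since $\delta$ is arbitrary, (B.9) holds for $S$ with slope $\mathcal J_b$.

For $s\ge K/\sqrt N$, take $\delta=1/2$ and use $n(s)\le2Q(s/2)^{1/2}$. With probability tending to one, Theorem 2.1 gives
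$$S(0)-S(s)\ge\Big(c-\frac{C\|w\|^2}{Q(s/2)^{1/2}}\Big)\frac{Q(s/2)}N-N^{1/3}(\log N)^7.$$
Here $Q(s/2)\ge\{K\mathcal J_b+o(1)\}N^{3/2}$. By Markov's inequality, (B.8) holds with probability at least $1-CK^{-1/2}-o(1)$. The proof concludes as in B.5.

(b) Use Lemma C.4 with $k=2$, with $f_0$ uniform on $[-1/2,1/2]$, and with $\ell=(N_1/N)^2$. Choose even $N_1=o(N)$ such that $N_1/N^{3/4}\to\infty$ and $N_1/2+1\le p_N$. Then $\ell\sqrt N\to\infty$, and
$$\|f^1\|^2\to1+1=2,\qquad \int f^1f^d\to1+\tfrac12=\tfrac32.$$
By Lemma C.2 and (A.3), condition (1.1) holds with $\mathcal J_b=2$. Theorem 2.3 gives the variance ratio $2^2/(3/2)^2=16/9$. ∎

### B.7 Proofs of (3.1) and Theorem 3.1

We have $\hat\tau_{\rm ols}=\xi^\top r/\|M\xi\|^2$. The function $\|M\xi\|$ is convex and 1-Lipschitz in $Z$, and $\mathbb E^*\|M\xi\|^2=\nu_N(N-p)$. By (T1) and the conditioning step in Lemma C.1, $\|M\xi\|=\sqrt{\nu_N(N-p)}+O_P(L)$. Now (T2) gives (3.1).

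For either choice of weights, $q:=f^d/(1-\kappa_N)$ is a probability density, because $\sum_id_i=N-p$. Its second moment is $(N-p)^{-1}\sum_id_iy_i^2+1/(12N)$, and $\sum_id_iy_i^2\le N\sigma_N^2$. By (T3) and Assumption 2, $\sigma_q$ is bounded away from zero. Therefore
$$\sigma_q^2\le\{1+o(1)\}\,\sigma_N^2/(1-\kappa_N). \tag{B.10}$$

For raw weights, $\int f^1f^d\ge\int(f^d)^2=(1-\kappa_N)^2\int q^2$. It follows that
$$\frac{V_N^{\rm ols}}{V_N}\sim\frac{12\sigma_N^2(\int f^1f^d)^2}{(1-\kappa_N)^2}\ge\{1+o(1)\}(1-\kappa_N)^3\cdot12\sigma_q^2\Big(\int q^2\Big)^2.$$
The lower bound follows from (T3).

For sharpness, use Lemma C.4 with a large fixed even $k$ and
$$\ell=k^{-1/2},\qquad N_1/N\to\pi_k:=\frac{\kappa}{1-1/k}<1,\qquad f_0(x)=q_*(|x|-\ell/2)\,1\{|x|>\ell/2\}.$$
Then $\kappa_N\to\kappa$. The two densities in that lemma have product zero, so
$$\int f^1f^d\to(1-\pi_k)^2\int q_*^2+\frac{\pi_k^2}{k\ell},\qquad \sigma_N^2\to(1-\pi_k)\sigma_{q_*}^2+O(\ell).$$
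As $k\to\infty$, the limiting efficiency tends to $(1-\kappa)^3\cdot12\sigma_{q_*}^2(\int q_*^2)^2=\frac{108}{125}(1-\kappa)^3$. ∎

### B.8 Proof of Theorem 3.2

With studentized weights, $\Omega=N-p$ and $g=q$. Hence
$$\Lambda_N(\psi)=(1-\kappa_N)\int\psi(G)g^2.$$

(a) By (B.7) and (B.10), $V_N^{\rm ols}/V_N\ge\{1+o(1)\}\,12\sigma_g^2(\int g^2)^2$. Apply (T3).

(b) We use a truncated form of the elementary argument of Gastwirth and Wolff (1968). Let $\varphi=\Phi^{-1}$ and $k:=1/\varphi'$. Then $k(0)=k(1)=0$ and $k'=-\varphi$. Since $g$ has compact support, integration by parts and the Cauchy–Schwarz inequality give
$$\int k(G(y))\,dy=\int y\,\varphi(G(y))g(y)\,dy\le\sigma_g.$$
Let $\psi_B:=\min(\varphi',B)$, which is continuous and positive on $[0,1]$. Put $\vartheta_B:=\int_0^1\sqrt{\psi_Bk}$, and note that $\vartheta_B\uparrow1$ as $B\to\infty$. Another application of Cauchy–Schwarz gives
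$$\vartheta_B^2=\Big(\int\sqrt{\psi_B(G)k(G)}\,g\Big)^2\le\sigma_g\int\psi_B(G)g^2. \tag{B.11}$$

Put $W_N:=S(0)/\{\nu_N\sqrt N\Lambda_N(\psi_B)\}=O_P(1)$. By (A.5) and (B.4), uniformly in $0<h\le K$,
$$S(h/\sqrt N)\le\nu_N\sqrt N\Lambda_N(\psi_B)\{W_N-h+o_P(1)\}.$$
By reflection, the reverse inequality holds for $-K\le h<0$. Combine these with (B.8). For each $\delta>0$, with probability tending to one, $S(h/\sqrt N)$ is negative for all $h>|W_N|+\delta$ and positive for all $h<-|W_N|-\delta$. Therefore
$$\sqrt N|\hat\tau|\le|W_N|+o_P(1).$$

By (B.6), $W_N$ is asymptotically centered normal with variance $A_N^2/\{\nu_N\Lambda_N(\psi_B)^2\}$, which is bounded away from zero. By (B.7), (B.10) and (B.11), this variance is at most
$$\frac{\sigma_g^2}{\nu_N(1-\kappa_N)\vartheta_B^4}\le\{1+o(1)\}\,\vartheta_B^{-4}V_N^{\rm ols}.$$
The left side of (3.2) is thus at least $2\Phi(\vartheta_B^2x)-1$. Let $B\to\infty$. ∎

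### B.9 Proof of Theorem 3.3

Rescale so that $\sigma_N=1$. Now $y_i=r_i/\omega_i+\epsilon_NU_i$, and $y$ is a fixed vector once we condition on $U$.

For $i\ne j$ we have $|\mathbb Ee^{\mathrm i\theta(y_i-y_j)}|=e^{-\epsilon_N^2\theta^2}$. So (B.3) gives
$$\mathbb E\|f_J^a-f^a\|^2\le CN^{-1/2}+C/(N\epsilon_N^3)\to0.$$
Also,
$$N^{-1}\sum_id_iy_i^2=N^{-1}\sum_i(r_i+\epsilon_N\omega_iU_i)^2\to1\quad\text{in probability}.$$

When $\|f^1\|$ is bounded, it suffices to check the convergence in Assumption 2 for countably many pairs $(\chi,J)$. Take intervals with rational endpoints. Take $\chi=1$ together with a countable, uniformly dense set of nonnegative, compactly supported continuous functions. General $\chi$ are then handled by (B.2) and (A.1), and general $J$ by the monotonicity of $|J|f_J^a$ in $J$ for $a\ge0$.

Pass to a subsequence along which the probability in (3.2) tends to its lower limit and these countably many convergences, together with $N^{-1}\sum_id_iy_i^2\to1$, hold almost surely. Fix such a realization of $U$. The density $f^1$ has bounded variance, so (T3) gives $\liminf\|f^1\|>0$. Every subsequence has a further subsequence of one of two kinds.

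*Case 1: $\|f^1\|$ is bounded.* Then Assumption 2 and (B.10) hold. The proof of Theorem 3.2(b) uses nothing else about $y$, so (3.2) holds conditionally on $U$.

*Case 2: $\|f^1\|\to\infty$.* By (A.2) and (A.3), $N^{-3/2}Q(h/\sqrt N)\to\infty$ for every $h>0$. By (B.7), $S(0)=O_P(\sqrt N)$. Theorem 2.1 then gives $\sqrt N\hat\tau\to0$ in conditional probability. Since $V_N^{\rm ols}\ge4$, the conditional probability in (3.2) tends to one.

Thus (3.2) holds conditionally for almost every $U$, and Fatou's lemma completes the proof. ∎

## C Some technical lemmas

A *block* is a set of units that are consecutive in the nonrandom order $\prec_0$. Define the ramps $\rho_k(x):=\min\{1,(Lx-k)_+\}$.

**Lemma C.1.** *Under Assumption 1 there is an event $\mathcal E$, with $\mathbb P(\mathcal E)\to1$ uniformly in $y$, on which the following hold for all blocks $\mathcal B$, all integers $|k|\le L^2+1$ and $\iota\in\{0,1\}$:*
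$$\max_i|v_i|\le L, \tag{C.1}$$
$$\Big|\sum_{i\in\mathcal B}\omega_i\xi_i\Big|\le L\sqrt{|\mathcal B|}, \tag{C.2}$$
$$\Big|\sum_{i\in\mathcal B}\omega_i\Big(1\{Z_i=\iota\}\rho_k(v_i)-\mathbb E^*\big[1\{Z_i=\iota\}\rho_k(v_i)\big]\Big)\Big|\le CL^2\sqrt{|\mathcal B|}. \tag{C.3}$$

*Proof.* Under $\mathbb P^*$, Hoeffding's inequality shows that each individual bound in (C.1) and (C.2) fails with probability at most $2e^{-2L^2}$. For (C.3), note that
$$Z_i\rho_k(v_i)=(Lv_i-k)_+-(Lv_i-k-Z_i)_+,$$
and likewise with $1-Z_i$ in place of $Z_i$. The map $Z\mapsto v$ is linear, with operator norm at most $d_*^{-1/2}$. So $\sum_{i\in\mathcal B}\omega_i1\{Z_i=\iota\}\rho_k(v_i)$ is a difference of two convex functions of $Z$, each with Lipschitz constant at most $CL\sqrt{|\mathcal B|}$. By (T1), each bound in (C.3) fails with probability at most $Ce^{-L^2/C}$.

There are $O(N^2L^2)$ bounds in all. The law $\mathbb P$ is $\mathbb P^*$ conditioned on $\sum_iZ_i=m$. This event has probability at least $1/(N+1)$, since $m$ is the binomial mode. Therefore $\mathbb P(\mathcal E^c)\le CN^3L^2e^{-L^2/C}\to0$. ∎

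**Lemma C.2.** *Under Assumption 2, for every design weight $a$ and every $J$,*
$$\sum_j\big|F_J^a(x_j)-|J|T_j^a\big|=o(N^{3/2}).$$
*Moreover, $n(N^{-1/2})=o(N^{3/4})$.*

*Proof.* We may take $a\ge0$. Write $F_J:=F_J^a$ and $F:=F^a_{[-1/2,1/2]}$. Assumption 2 says that $\|F_J-|J|F\|=o(N^{3/4})$ and $\|F\|=O(N^{3/4})$.

Let $J^\pm$ be $J$ enlarged or shrunk by a small $\delta$ at each end. For $|x-x_j|\le\delta/2$ we have $F_{J^-}(x)\le F_J(x_j)\le F_{J^+}(x)$. Hence
$$\Big|\frac{F_J(x_j)}{|J|}-F(x)\Big|\le E_J(x):=\frac1{|J|}\Big(2\delta F(x)+\sum_\pm\big|F_{J^\pm}(x)-|J^\pm|F(x)\big|\Big).$$
Apply this to two intervals $J,J'$, average over $x$, and sum over $j$:
$$\sum_j\Big|\frac{F_J(x_j)}{|J|}-\frac{F_{J'}(x_j)}{|J'|}\Big|\le\big\|\delta^{-1}F^1_{[-\delta/2,\delta/2]}\big\|\,\|E_J+E_{J'}\|\le\{C\delta+o(1)\}N^{3/2}.$$
Here $C$ does not depend on $\delta$, so the left side is $o(N^{3/2})$. Since $T_j^a=\int_0^1F_{[u-1,u]}(x_j)\,du$, the first claim follows by dominated convergence, with the domination supplied by (A.2) and (A.3).

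For the second claim, take a unit interval containing $n:=n(N^{-1/2})$ of the $x_i$. On it, $F^1_{[-1,1]}\ge n$, whereas $F^1_{[-k,k]}\le Q(2k/\sqrt N)^{1/2}\le C\sqrt kN^{3/4}$. Thus
$$\frac n2-\frac{CN^{3/4}}{\sqrt k}\le\Big\|\tfrac12F^1_{[-1,1]}-\tfrac1{2k}F^1_{[-k,k]}\Big\|=o(N^{3/4}).$$
Let $k\to\infty$. ∎

**Lemma C.3.** *Under Assumptions 1 and 2, with $s=h/\sqrt N$,*
$$\sup_{0<h\le K}\sum_j\big|D_s^\pm(y_j(s))-\nu_NhT_j^d\big|=o_P(N^{3/2}).$$

*Proof.* Let $\mathbb E_\eta$ denote expectation over $\eta$ only. By definition,
$$\nu_N^{-1}D_s^\pm(y_j(s))=\sum_i\omega_i\,\mathbb E_\eta1\{x_i-x_j\in h(\eta_i-v_j+I_i^\pm)\}. \tag{C.4}$$
Fix $B\ge2$ and a small $\delta>0$. The constants below do not depend on $B$ or $\delta$.

*Large displacements.* If $\max(|\eta_i|,|v_j|)>B$, the event in (C.4) forces $|x_i-x_j|\le3K\max(|\eta_i|,|v_j|)$. By (A.1)–(A.3), the total contribution of such terms over $i$ and $j$ is bounded, uniformly in $h$, by a variable with expectation at most
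$$C\sum_{i,j}\min(B^{-2},|x_i-x_j|^{-2})\le CN^{3/2}/B.$$
Also, $\mathbb E\sum_j1\{|v_j|>B\}T_j^d\le CN^{3/2}/B^2$.

*Bounded displacements.* Choose finitely many continuous functions $\chi_l\ge0$ on $[d_*,1]\times\mathbb R$, each with support of diameter at most $\delta$. Choose them so that $\sum_l\chi_l\le1$, with equality on $[d_*,1]\times[-B,B]$. Let $a^l$ be the corresponding design weights. Pick $(d^l,\eta^l)$ in the support of $\chi_l$, and let $\omega^l,\gamma^l$ be the associated values of $\omega,\gamma$, so that $\omega^l\gamma^l=d^l$.

Fix $j$ with $|v_j|\le B$. Whenever $(d_i,\eta_i)$ lies in the support of $\chi_l$,
$$J'\subset h(\eta_i-v_j+I_i^\pm)\subset J''.$$
Here $J'$ and $J''$ are intervals that depend only on $(l,h,v_j,\lambda_N)$, have endpoints in $\delta\mathbb Z$, and have length $h\gamma^l+O(\delta)$. The inner one may be empty. They belong to a finite family $\mathcal F$ that does not depend on $N$, $h$ or $j$.

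Inserting the factor $\chi_l(d_i,\eta_i)$ inside the expectation in (C.4) therefore gives
$$\{hd^l+O(\delta)\}T_j^{a^l}+O\Big(\sum_{J\in\mathcal F}\big|F_J^{a^l}(x_j)-|J|T_j^{a^l}\big|\Big).$$
Sum over $l$, using $\sum_la_i^l\le1$ and $|\sum_ld^la_i^l-d_i|\le\delta+C/B^2$. Then sum over $j$, using Lemma C.2.

Together with the bounds for large displacements, this shows that the supremum in the lemma is bounded by a variable with expectation at most $\{C\delta+C/B+o(1)\}N^{3/2}$. Let $\delta\to0$ and $B\to\infty$. ∎

The last lemma supplies the examples for Theorems 2.4(b) and 3.1.

**Lemma C.4.** *Fix an even integer $k$ and a symmetric, bounded, compactly supported density $f_0$. Write $N=N_0+N_1$, where $k$ divides $N_1$ and $\liminf N_0/N>0$. Let $\ell=\ell_N$ be bounded, with $\ell\sqrt N\to\infty$ and $(N_1/N)^2/\ell=O(1)$. Let $q_\ell$ be the uniform density on $[-\ell/2,\ell/2]$.*

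*Then there are designs and populations with $p=N_1(1-1/k)+1$ that satisfy Assumptions 1 and 2 with raw weights, and for which*
$$\Big\|f^1-\frac{N_0}Nf_0-\frac{N_1}Nq_\ell\Big\|\to0,\qquad \Big\|f^d-\frac{N_0}Nf_0-\frac{N_1}{kN}q_\ell\Big\|\to0,\qquad \sigma_N^2=\frac{N_0}N\sigma_{f_0}^2+\frac{N_1\ell^2}{12N}+o(1).$$

*Proof.* Divide $N_1$ of the units into groups of size $k$. Let $M$ be block diagonal. On each group it equals $k^{-1}ee^\top$, where $e=(1,-1,\dots,1,-1)^\top$, and on the remaining $N_0$ units it is the centering matrix. Then $M$ is an orthogonal projection with $M\mathbf 1=0$, and we take the columns of $I-M$ as covariates. This gives the stated $p$. It also gives $d_i=1/k$ in the groups and $d_i=1-1/N_0$ elsewhere.

On the $j$-th group set $b=c_je$, where the numbers $\pm c_j$ are the midpoints of $2N_1/k$ equal subintervals of $[-\ell/2,\ell/2]$. On the remaining units let $b$ run through the $(j-1/2)/N_0$ quantiles of $f_0$, chosen symmetrically. Then $r=Mb=b$, and the formula for $\sigma_N^2$ follows.

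By symmetry, a design weight takes one value $\alpha_1$ on the grouped units and one value $\alpha_0$ on the others. In any interval, the numbers of residuals of the two kinds differ by $O(k)$ from the integrals of $N_1q_\ell$ and $N_0f_0$. Hence $f_J^a$ is within $O(N^{-1/2})$ in $L^2$ of a moving average, over shifts of size $O(N^{-1/2})$, of
$$\alpha_0\frac{N_0}Nf_0+\alpha_1\frac{N_1}Nq_\ell.$$
Such shifts change the first term by $o(1)$ in $L^2$, and the second by $O((\ell\sqrt N)^{-1/2})$. So $f_J^a$ is within $o(1)$ of this function for every $J$, which proves the remaining claims. ∎
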